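# A Kesten–Stigum Threshold for Graph-Based Change-Point Detection With Repeated Measures

Claude

*Autonomous unpublished manuscript*

**Abstract.** A similarity graph on pooled repeated measurements allows a change-point test to use within-individual information. We ask how much of this information the graph contains, whatever statistic is applied to it. Suppose that each individual has $\ell$ measurements with an unchanging marginal distribution, and that their correlation, on the scale that maximizes it, moves from $\rho_0$ to $\rho_1$ after a fraction $\lambda$ of the sequence. Detectability is governed by
$$\Gamma=(\ell-1)(\chi-1)\{\lambda\rho_0^2+(1-\lambda)\rho_1^2\},$$
where $\chi$ is the mean size of the connected component of a typical node. When $\Gamma>1$, a new scan test based on circuits through individuals is consistent over a nonparametric class of random-effects models. When $\Gamma<1$, the class contains a fixed alternative against which no test based on the nearest neighbor graph, or on the minimum distance pairing, is consistent. Both results hold in every fixed dimension. Spanning trees have $\chi=\infty$ and no threshold.

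## 1 Introduction

Change-point detection asks whether the distribution of a sequence changes at an unknown time. For multivariate data, graph-based methods replace the observations by a similarity graph and compare its edges with the time order (Chen and Zhang, 2015; Chu and Chen, 2019). Song (2026) reviews the area.

Common graphs are the minimum spanning tree (MST; Friedman and Rafsky, 1979), the nearest neighbor graph (NNG), and the minimum distance pairing (MDP; Rosenbaum, 2005). With one measurement per individual, each gives a two-sample test that is consistent against general alternatives (Henze and Penrose, 1999; Henze, 1988; Arias-Castro and Pelletier, 2016). The choice of graph is therefore usually treated as a question of efficiency; see Wu et al. (2026) for recent work.

Repeated measurements allow another kind of change. Individuals may become more or less alike from one day to the next, while the distribution of a single day's measurement stays the same. Such a change is visible only through the dependence within individuals.

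Recently, Han, Zhang and Song (2025), extending Zhang et al. (2022), proposed building one graph, such as an MST or NNG, on all the measurements. They scan the edges within and between individuals separately, and prove consistency when certain edge proportions converge to limits that carry a signal. Their results concern particular statistics. This leaves a prior question: **when does the graph itself retain a change in within-individual correlation?**

### 1.1 Our Contributions

We view a within-individual edge as the shortest of a family of circuits that alternate between a step within an individual and a step through the graph. A scan over these circuits is consistent when $\Gamma>1$. On a $k$-MST, including $k=1$, it detects every change in the joint law of two measurements within our model. We then prove a matching lower bound for all tests that see only the NNG or the MDP. Thus, with repeated measures, the choice of graph decides whether consistent detection is possible.

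The threshold has the form found by Kesten and Stigum (1966). Counting cycles above it and bounding a second moment below it is the strategy of Mossel, Neeman and Sly (2015) for block models. Extensions include Banks et al. (2016), Coja-Oghlan et al. (2020), and Mossel, Sly and Sohn (2024). Fernandez, Stephan and Zhu (2026) attain the Kesten–Stigum bound in non-uniform hypergraphs, and cycle counts also reveal hidden dependence in the random $d$-process (arXiv:2612.10804).

Those results do not cover our graphs, whose components are geometric, dependent, and possibly of unbounded size. Nor is sharpness automatic: it fails for some hypergraph block models (Gu and Polyanskiy, 2023). Our lower bound combines hypercontractivity with a density on which the NNG splits into blocks that can be moved independently.

Section 2 defines the test, and Section 3 states the results. Section 4 evaluates the threshold, and Section 5 discusses its scope. All proofs are in the supplementary materials that follow.

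## 2 New Scan Statistics

We observe independent individuals $\mathbf y_u=(y_{u1},\dots,y_{u\ell})$, $u=1,\dots,n$, with $y_{uj}\in\mathbb R^d$. Both $d$ and $\ell\ge2$ are fixed, and $N=n\ell$. Under $H_0$ the individuals are identically distributed. Under the alternative,
$$\mathbf y_u\sim F_0\ \ (u\le\tau),\qquad \mathbf y_u\sim F_1\ \ (u>\tau),\qquad \tau/n\to\lambda\in(0,1).$$

Let $G$ be a Euclidean similarity graph on the $N$ measurements. The $k$-MST is the union of $k$ successive edge-disjoint minimum spanning trees, with $k$ fixed. The NNG joins each node to its nearest neighbor. The MDP is the perfect matching of least total length, for which we take $N$ even.

A test is *graph-based* if it depends only on $G$, as a graph on the indices $(u,j)$, and on independent randomization. It knows the owner and time of each node, but no coordinates or edge lengths. The test of Han, Zhang and Song is of this kind. A test is *consistent* if its power tends to one at every fixed level $\alpha\in(0,1)$.

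List the nodes in a uniformly random order, and use this order to break all ties. Fix an integer $K$. Explore each component of $G$ by depth-first search, and cut its nodes, in order of discovery, into runs of $K$ nodes, the last possibly shorter. (Ordering data by a tree traversal goes back to Friedman and Rafsky.) We call the runs *groups*, and two distinct nodes in one group *linked*.

A *circuit of length $m$* is a sequence of distinct nodes $(x_1,x_1',\dots,x_m,x_m')$ such that:

- $x_i$ and $x_i'$ belong to one individual $u_i$;
- $x_i'$ is linked to $x_{i+1}$, where $x_{m+1}=x_1$;
- the $m$ individuals are distinct, and so are the $m$ groups.

Each circuit has $2m$ *equivalent* versions, obtained by rotation and reversal. For a candidate change-point $t$ and $z\in[0,1]$, let
$$R_{K,m}(t,z)=\sum_{\text{circuits}}z^{\#\{i:u_i\le t\}}(1-z)^{\#\{i:u_i>t\}}.$$
For the MDP, $R_{2,1}(t,1)$ is twice the within-individual count $R_{\mathrm{in},1}(t)$ of Han, Zhang and Song.

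Write $\mathsf E$ and $\mathsf{Var}$ for moments under random permutation of whole individuals, with the groups held fixed. Put
$$Z_{K,m}(t,z)=\frac{R_{K,m}(t,z)-\mathsf E R_{K,m}(t,z)}{\sqrt{\mathsf{Var}\,R_{K,m}(t,z)}},$$
with $0/0=0$. For any sequence $J_n\to\infty$, the scan statistic is
$$M_{\rm circ}=\max_{1\le j\le J_n}\ \max_{1\le m,i,i'\le j}\ j^{-5}Z^2_{2^j,m}\big(\lfloor ni/j\rfloor,\ i'/j\big).$$

The *circuit test* rejects when $M_{\rm circ}>2/\alpha$. Since $\mathsf EZ^2\le1$, its size is at most $(\alpha/2)\sum_j j^{-2}<\alpha$ for every $n$. By the same bound, the permutation critical value is at most $2/\alpha$, so our consistency results also hold with permutation calibration. If $J_n=o(\sqrt{\log n})$, the circuits can be listed from the groups in time $n^{1+o(1)}$.

## 3 Asymptotics of the Scan Statistics and the Detection Threshold

### 3.1 Alternatives and Mean Cluster Size

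**Assumption 1.** For $a=0,1$, we have $F_a=\int P_\theta^{\otimes\ell}\,\pi_a(d\theta)$, where the $P_\theta$ have Lebesgue densities, and:

1. the marginal law $\mu=\int P_\theta\,\pi_a(d\theta)$ does not depend on $a$;
2. for each $\varepsilon>0$, the parameter space has a finite measurable partition such that $P_\theta\le e^\varepsilon P_{\theta'}$ whenever $\theta,\theta'$ lie in one part.

**Remark 1.** Part 2 holds for every finite latent class model, with arbitrary class densities. It also holds for compact families of jointly continuous positive densities on a common compact support.

Let $p_\theta=dP_\theta/d\mu$, and define on $L^2(\mu)$
$$T_af=\int p_\theta\langle p_\theta,f\rangle\,\pi_a(d\theta),\qquad \bar T=\lambda T_0+(1-\lambda)T_1.$$
Thus $T_af(x)=E\{f(y_{u2})\mid y_{u1}=x\}$ under $F_a$. These operators are positive semidefinite, have norm one, and fix the constants. The $p_\theta$ are uniformly bounded (Section A.1), so $\omega=\max_a\operatorname{tr}T_a$ is finite.

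Let $\phi$ maximize $\langle\phi,\bar T\phi\rangle$ among functions of mean zero and variance one. It is the transformation under which two measurements of a random individual are most correlated. We write $(F_0,F_1)\in\mathcal H(\rho_0,\rho_1)$ if Assumption 1 holds and some such $\phi$ satisfies
$$\operatorname{Corr}_{F_a}\{\phi(y_{u1}),\phi(y_{u2})\}=\langle\phi,T_a\phi\rangle=\rho_a,\qquad a=0,1.$$

Let $s(x)$ be the size of the component of $G$ containing the node $x$.

**Condition 1.** For each $\delta>0$, the number of edges longer than $\delta$ is $o_p(N)$. Moreover, there are constants $q_1,q_2,\dots$ such that, for every $s$ and every box $A$,
$$N^{-1}\#\{x\in A:s(x)=s\}\xrightarrow{p}q_s\,\mu(A).$$

Put $q_\infty=1-\sum_sq_s$. The *mean cluster size* is $\chi=\sum_s sq_s$ if $q_\infty=0$, and $\chi=\infty$ otherwise.

**Lemma 1.** *Under Assumption 1, Condition 1 holds for:*

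1. *the $k$-MST, with $q_\infty=1$;*
2. *the MDP, with $\chi=2$;*
3. *the NNG, with $\chi=\chi_d<\infty$, the expected size of the component of a point added at the origin in the Poisson NNG in $\mathbb R^d$. In particular, $\chi_1=e^2-4$.*

Section A.2 contains the proof.

### 3.2 Moments of the Circuit Counts

For a nonnegative step function $w$ on $[0,1]$, let
$$R[w]=\sum_{\text{circuits}}\prod_{i=1}^m w(u_i/n),\qquad T[w]=\Big(\int_0^\lambda w\Big)T_0+\Big(\int_\lambda^1w\Big)T_1.$$

**Lemma 2.** *Under Assumption 1 and Condition 1, there are constants*
$$B_K\ge(\ell-1)\Big\{\sum_{s\le K}(s-1)q_s+(K-1)q_\infty\Big\}$$
*such that, for fixed $K$, $m$ and $w$,*
$$E\,R[w]\to B_K^m\operatorname{tr}\big(T[w]^m\big),\qquad \operatorname{Var}R[w]\to2m\,B_K^m\operatorname{tr}\big(T[w^2]^m\big).$$
*With probability tending to one, no two inequivalent circuits of length $m$ share an individual.*

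Section A.3 contains the proof.

**Remark 2.** Circuits of a fixed length are bounded in number. So are the within-individual edges of the graphs in Lemma 1, by (A.1) below. These alternatives therefore lie outside the theory of Han, Zhang and Song, which requires order $n$ such edges. Lengthening a circuit multiplies the count by $B_K$ and the signal per circuit by a correlation. The threshold is where these effects balance.

### 3.3 Consistency

Let $\rho_*^2=\lambda\rho_0^2+(1-\lambda)\rho_1^2$ and $\Gamma=(\ell-1)(\chi-1)\rho_*^2$.

**Theorem 1.** *Under Assumption 1 and Condition 1, the circuit test is consistent in each of the following cases:*

1. *$(F_0,F_1)\in\mathcal H(\rho_0,\rho_1)$ with $\rho_0\ne\rho_1$ and $\Gamma>1$;*
2. *$q_\infty>0$, and $(y_{u1},y_{u2})$ has different laws under $F_0$ and $F_1$.*

Section A.4 contains the proof. The test uses no knowledge of $\phi$, $\rho_0$, $\rho_1$, $\lambda$ or $\chi$.

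### 3.4 A Lower Bound for All Graph-Based Tests

**Theorem 2.** *Let $G$ be the NNG, directed or undirected, or the MDP, in any fixed dimension. Let $\rho_0\ne\rho_1$ in $[0,1]$ satisfy $\Gamma<1$. There is a pair $(F_0,F_1)\in\mathcal H(\rho_0,\rho_1)$ with the following property. Write $P$ for the law of the data under this alternative, and $Q$ for the null law under which all $N$ measurements are independent with law $\mu$. For each $\eta>0$ there is $C_\eta$ such that, for all large $n$, every graph-based test satisfies*
$$P(\text{reject})\le\eta+C_\eta\sqrt{Q(\text{reject})}.\tag{1}$$
*In particular, no graph-based test is consistent against this pair.*

Section A.5 contains the proof.

**Remark 3.** The pair has two separated clusters, and only the tendency of an individual to return to the same cluster changes. The change is easy to detect from the raw data. By Theorem 1, it is also detectable from their MST.

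## 4 Thresholds for Common Graphs

The two theorems identify $\{(\ell-1)(\chi-1)\}^{-1/2}$ as the critical value of $\rho_*$. Table 1 evaluates this formula.

**Table 1.** Critical values of $\rho_*$.

| Graph | $\chi$ | $\ell=2$ | $\ell=3$ | $\ell=5$ | $\ell=7$ |
|---|---|---|---|---|---|
| MDP, any $d$ | $2$ | 1 | 0.707 | 0.500 | 0.408 |
| NNG, $d=1$ | $e^2-4$ | 0.647 | 0.457 | 0.323 | 0.264 |
| $k$-MST, any $d$ | $\infty$ | 0 | 0 | 0 | 0 |

For example, take $d=1$, $\ell=5$ and a central change from $0.1$ to $0.3$. Then $\rho_*\approx0.224$, and only the spanning trees guarantee consistent detection. A change from $0.1$ to $0.6$ gives $\rho_*\approx0.430$, which suffices for the NNG but not for the MDP.

## 5 Discussion

Whether a pooled graph retains a correlation change depends on the size of its components. The MST has only about twice as many edges as the MDP, yet it has no threshold. This gives an information-theoretic reason to prefer spanning trees for repeated measures.

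The threshold is sharp over the class $\mathcal H(\rho_0,\rho_1)$; particular pairs below it may still be detectable. We have not treated $\Gamma=1$, growing dimension, estimation of $\tau$, or finite-sample power. Gaussian random effects fall outside Assumption 1. Finally, the circuit test uses the full graph. We do not know whether the matrix of MST edge counts between individuals is enough.

## Supplementary Materials

Constants $c,C>0$ do not depend on $n$ and may change between lines.

### A.1 Two Preliminary Facts

Fix $\varepsilon$ and a partition from Assumption 1. The *class* of an individual consists of its time segment and the part containing its $\theta$. Discard classes of probability zero. For a class $c$, let $\nu_c$ be its limiting proportion, $N_c$ its number of measurements, and $p_c$ the average of $p_\theta$ over it. Then
$$e^{-\varepsilon}p_c\le p_\theta\le e^\varepsilon p_c\ \text{ within class } c,\qquad \sum_c\nu_cp_c=1.$$
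Hence the $p_\theta$ are uniformly bounded.

Color each measurement by its class. The *colored list* records locations and colors in the random order of Section 2. The graph and groups on this list depend only on the locations. Let $\tilde P$ be the law under which the entries are independent, with color $c$ and location $dx$ having probability $\nu_cp_c(x)\mu(dx)$.

**Transfer.** *If events $A_n$ of the colored list satisfy $\tilde P(A_n)\le Ce^{-\delta N}$ for some $\delta>0$, then their probability under the alternative tends to zero.*

Refine the classes so that $\varepsilon\le\delta/2$. This does not change $\tilde P(A_n)$. Given the latent variables, the law of the refined list is at most $e^{\varepsilon N}$ times $\tilde P$ conditioned on the observed color counts. Since $N_c/N\to\nu_c$ in probability, those counts have $\tilde P$-probability $e^{-o_p(N)}$. The claim follows.

**Assignment.** *Condition on the latent variables and the colored list. Fix $h$ distinct indices $(u,j)$, of classes $c_1,\dots,c_h$, and $h$ distinct list entries of the corresponding colors. The probability that the indices occupy these entries is*
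$$e^{O(h\varepsilon)}(1+o(1))\prod_{i=1}^hN_{c_i}^{-1}.\tag{A.1}$$

Indeed, a color-preserving assignment has probability proportional to the product of the ratios $p_{\theta_u}/p_c$ at the assigned locations. Any two choices of $h$ entries are related by a color-preserving permutation moving at most $2h$ entries. This changes the product by a factor of at most $e^{4h\varepsilon}$. The probability is therefore within that factor of its value under uniform assignment.

We use (A.1) on the event that all $N_c\ge N\nu_c/2$. Its complement is exponentially unlikely, and does not affect moments of circuit counts, since those counts are at most $N(\ell K)^m$.

### A.2 Proof of Lemma 1

We first adapt the path-counting argument of Kozakova, Meester and Nanda (2006).

**Lemma 3.** *Suppose $\mu$ has compact support and a bounded density, and $\mu(B(x,r))\ge cr^d$ for $x$ in its support and $r\le1$. For the NNG of $N$ independent points from $\mu$, we have $\sup_NE\,s(x)^p<\infty$ for every $p\geq1$.*

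*Proof.* Along a directed path $x_0\to\dots\to x_h$ of distinct nodes, the edge lengths $r_1,\dots,r_h$ decrease. The balls $B(x_{i-1},r_i/2)$ are disjoint and contain none of the remaining nodes. Put $v_i=r_i^d$. For $h\le N/3$, the expected number of such paths is at most
$$N(CN)^h\int_{v_1>\dots>v_h>0}e^{-cN\sum_i v_i}\,dv\le NC^h/h!.$$

Each component consists of a mutual nearest neighbor pair and trees directed toward it. Degrees are bounded in terms of $d$. So a component whose longest directed path has $h$ edges has at most $C^h$ nodes. A component with a path longer than $h_0=\lfloor N/3\rfloor$ also has one of length $h_0$. Therefore
$$E\sum_xs(x)^p\le N\sum_{h\ge1}\frac{C^{h(p+2)}}{h!}+N^{p+2}\frac{C^{h_0}}{h_0!}=O(N).\qquad\square$$

**Long edges.** Cover a box of $\mu$-measure greater than $1-\eta$ by $L$ cubes of diameter less than $\delta$. With probability tending to one, at most $2\eta N$ nodes lie outside the box.

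- In the NNG, each cube has at most one node whose nearest neighbor is farther than $\delta$.
- In the MDP, at most one long edge joins two given cubes, since two such edges could be re-paired at lower cost.
- For the $k$-MST, the first $j-1$ trees use at most $(j-1)r$ edges among the $r$ nodes of a cube. Splitting a complete graph on $r$ nodes into $b$ components requires at least $(b-1)r/2$ deletions. Thus the unused short edges leave at most $2kL+2\eta N$ components in total. By Kruskal's algorithm, this bounds the number of long edges in the $j$th tree.

Since $\eta$ is arbitrary, each graph has $o_p(N)$ long edges.

**Component sizes.** The claims for the $k$-MST and MDP are immediate. For the NNG, first work under $\tilde P$. Near $\mu$-almost every point, the rescaled sample converges on bounded sets to a homogeneous Poisson process, by Lebesgue differentiation. In that process, the edges at a point are determined within an almost surely finite radius (Penrose and Yukich, 2003), and hence so is the event $s(x)=s$.

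By scale invariance and dominated convergence, the expected proportion in Condition 1 tends to $q_s\mu(A)$, where $q_s$ is the Poisson probability. Moving one point changes boundedly many edges, and so changes the count by a bounded amount. The bounded differences inequality and Transfer give Condition 1. Lemma 3, applied to the uniform law on a cube, gives $q_\infty=0$ and $\chi_d<\infty$.

When $d=1$, a gap between consecutive Poisson points is an edge unless it exceeds both adjacent gaps. Thus $j$ consecutive gaps are all edges exactly when $j+2$ independent continuous variables have no interior peak. There are $2^{j+1}$ such orderings, so
$$\chi_1=1+2\sum_{j\ge1}\frac{2^{j+1}}{(j+2)!}=e^2-4.\qquad\square$$

### A.3 Proof of Lemma 2

**Linked pairs.** Let $\beta_K(s)$ be the average number of nodes linked to a node in a component of size $s$. It equals $s-1$ for $s\le K$. Set
$$b_K=\sum_sq_s\beta_K(s)+(K-1)q_\infty,\qquad B_K=(\ell-1)b_K.$$
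We claim that, for bounded measurable $f$ and $g$,
$$\frac1N\sum_{(x,x')\text{ linked}}f(x)g(x')\xrightarrow{p}b_K\langle f,g\rangle,\tag{A.2}$$
where the pairs are ordered.

Fix a box $A$. An edge of the search forest leaving $A$ is either longer than $\delta$ or has both ends within $\delta$ of $\partial A$. A forest has no more edges within a set than the set has nodes. Since $\mu(\partial A)=0$, only $o_p(N)$ forest edges leave $A$.

The search traverses each forest edge twice, and different groups occupy disjoint intervals of the traversal. Hence only $o_p(N)$ groups, and $o_p(N)$ components, meet both $A$ and its complement. Components of size at most $s_0$ therefore supply
$$N\mu(A)\sum_{s\le s_0}q_s\beta_K(s)+o_p(N)$$
linked pairs with $x\in A$. In larger components, all but at most $KN/s_0$ nodes have exactly $K-1$ linked nodes. Letting $s_0\to\infty$ gives $Nb_K\mu(A)+o_p(N)$ pairs in total.

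This proves (A.2) for step functions. The general case follows by bounded approximation in $L^1(\mu)$, since every node has law $\mu$ and fewer than $K$ links.

Let $A_{cc'}$ count linked pairs with colors $(c,c')$. Under $\tilde P$, given the locations, colors are independent with probabilities $\nu_cp_c(x)$. Hoeffding's inequality over groups, Transfer and (A.2) yield
$$A_{cc'}/N\xrightarrow{p}b_K\nu_c\nu_{c'}\langle p_c,p_{c'}\rangle.\tag{A.3}$$

**First moment.** To form a circuit with classes $c_1,\dots,c_m$, choose its linked pairs in distinct groups. There are $\prod_iA_{c_ic_{i+1}}+O(N^{m-1})$ choices. Then choose distinct individuals $u_i$ of these classes, and one of the $\ell(\ell-1)$ ordered pairs of indices in each.

Let $W_c$ be the average of $w$ over the time segment of class $c$. The sum of $w(u/n)$ over that class is $n\nu_cW_c+o_p(n)$. By (A.1) with $h=2m$ and by (A.3), the conditional mean of $R[w]$ is
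$$e^{O(m\varepsilon)}B_K^m\sum_{c_1,\dots,c_m}\prod_{i=1}^m\nu_{c_i}W_{c_i}\langle p_{c_i},p_{c_{i+1}}\rangle+o_p(1).$$
The sum is $\operatorname{tr}(T[w]^m)$ with each $p_\theta$ replaced by $p_c$. That replacement changes the trace by a factor between $e^{-2m\varepsilon}$ and $e^{2m\varepsilon}$. The conditional means are bounded, so we may take expectations and then let $\varepsilon\to0$.

**Second moment.** Split the ordered pairs of circuits into three kinds. Equivalent circuits contribute exactly $2mR[w^2]$. Circuits with no common individual or group contribute $(ER[w])^2+o(1)$ in expectation, by the same count with $h=4m$.

For the remaining pairs, form the bipartite multigraph whose vertices are individuals and groups and whose edges are measurements. Circuits are cycles in this multigraph. Two distinct intersecting cycles have a union with $v$ vertices and $h\ge v+1$ edges. There are $O(N^v)$ ways to choose its individuals, groups, indices and list entries. By (A.1), each choice has probability $O(N^{-h})$. The expected number of these pairs is thus $O(1/N)$. This proves both remaining assertions. $\square$

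### A.4 Proof of Theorem 1

Fix $K,m$, and let $w$ equal $z$ on $[0,x]$ and $1-z$ on $(x,1]$. Then $R[w]=R_{K,m}(\lfloor nx\rfloor,z)$. Write $w_1=\int w$ and $w_2=\int w^2$, and set
$$\Delta=B_K^m\big\{\operatorname{tr}(T[w]^m)-w_1^m\operatorname{tr}(\bar T^m)\big\},\qquad V=8m\,\omega\,B_K^mw_2^m.$$

By Lemma 2, $R[1]=O_p(1)$, and inequivalent circuits share no individual with probability tending to one. Under permutation, the rescaled times of boundedly many individuals are asymptotically independent and uniform. Hence
$$\mathsf ER[w]=w_1^mR[1]+o_p(1),\qquad \mathsf{Var}\,R[w]\le2m\,w_2^mR[1]+o_p(1).$$

We have $\operatorname{tr}(T[w^2]^m)\le\omega w_2^m$, $\operatorname{tr}(\bar T^m)\le\omega$ and $w_1^2\le w_2$. So $R[w]-w_1^mR[1]$ has limiting mean $\Delta$ and variance at most $V+o(1)$. Also, $2mw_2^mR[1]$ has limiting mean at most $V/4$.

If $Z^2\le b$, then either its numerator has absolute value at most $|\Delta|/2$, or its squared denominator is at least $\Delta^2/(4b)$. Chebyshev's and Markov's inequalities give
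$$\limsup_{n\to\infty}P(Z^2\le b)\le(4+b)V/\Delta^2.\tag{A.4}$$
We apply this with $K=2^j$ and $b=2j^5/\alpha$. Each fixed $j$ is eventually included in the scan. It is therefore enough to choose grid points for which $\Delta^2/V$ grows exponentially in $j$.

**Case 1.** Take $m=j$, with $x\to\lambda$ and $z\to\rho_0/(\rho_0+\rho_1)$ as $j\to\infty$. Put $\bar\rho=\lambda\rho_0+(1-\lambda)\rho_1$, the norm of $\bar T$ on mean-zero functions. With $a_j=\langle\phi,T[w]\phi\rangle$,
$$a_j\to\frac{\rho_*^2}{\rho_0+\rho_1},\qquad w_1\to\frac{\bar\rho}{\rho_0+\rho_1},\qquad w_2\to\frac{\rho_*^2}{(\rho_0+\rho_1)^2}.$$
The contributions of the constant eigenfunction cancel in $\Delta$. Since the operators are positive semidefinite,
$$\Delta/B_K^j\ge a_j^j-\omega\,w_1^j\bar\rho^{\,j-1}\ge a_j^j/2$$
for large $j$. Here we used $\rho_*^2>\bar\rho^2$, which follows from $\rho_0\ne\rho_1$. Consequently
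$$\liminf_{j}(\Delta^2/V)^{1/j}\ge\liminf_jB_{2^j}\,a_j^2/w_2\ge\Gamma>1.$$

**Case 2.** Take $m=2$. At $x=\lambda$,
$$T[w]=w_1\{T_1+a(T_0-T_1)\},\qquad a=\lambda z/w_1,$$
and $a$ ranges over $[0,1]$ as $z$ does. Since $T_0\ne T_1$, the trace of $\{T_1+a(T_0-T_1)\}^2$ is strictly convex in $a$. For some $z$ it therefore differs from $\operatorname{tr}(\bar T^2)$. Along grid points approaching this $(\lambda,z)$, we get $\Delta^2/V\ge cB_{2^j}^2\ge c'4^j$. $\square$

### A.5 Proof of Theorem 2

Let $g$ be a density on $[0,1]^d$, to be chosen below. Define
$$y_{uj}=X_{uj}+2\sqrt d\,\sigma_{uj}\,e_1,$$
where $e_1$ is a coordinate vector, and the $X_{uj}$ are independent draws from $g$, independent of the signs $\sigma_{uj}\in\{\pm1\}$. Each individual has a fair sign $\theta_u$. Given $\theta_u$, its $\sigma_{uj}$ are independent with mean $\sqrt{\rho_a}\,\theta_u$, where $a$ is its segment.

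This is a finite latent class model with constant marginal. On mean-zero functions, $T_a$ is $\rho_a$ times the projection onto the cluster sign. The pair thus lies in $\mathcal H(\rho_0,\rho_1)$. Every distance between the two clusters exceeds every distance within them.

Under $Q$, all signs are independent and fair. The likelihood ratio $\Lambda(\sigma)=dP/dQ$ depends only on the signs. Put $\Sigma=\sum\sigma_{uj}$ and $p=1+(\ell-1)\rho_*^2$. Then
$$\Gamma<1\iff1-1/p<1/\chi.\tag{A.5}$$

We use the functions
$$I(v)=\tfrac{1+v}2\log(1+v)+\tfrac{1-v}2\log(1-v),\qquad \psi_t(s)=\frac{\log\cosh(st)}s=\int_0^{|t|}\tanh(sr)\,dr.$$
Here $I(v)\le v^2$ on $[-1,1]$, and $I(v)\sim v^2/2$ at zero. The function $\psi_t$ is increasing and concave in $s>0$, and
$$\sup_t\{tv-\psi_t(s)\}=I(v)/s.\tag{A.6}$$

#### Step 1. Two copies of the signs

For sign vectors $\sigma,\sigma'$, the $2\times2$ table of their values is determined by $\Sigma$, $\Sigma'$ and the overlap $S=\sum\sigma_{uj}\sigma'_{uj}$. Let $\Psi$ be the average of $\Lambda(\sigma)\Lambda(\sigma')$ over pairs with a given table. Equivalently, $\Psi$ is the ratio of the probabilities of that table under $P^{\otimes2}$ and $Q^{\otimes2}$.

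**Lemma 4.** *Fix $A>0$ and $\beta>1-1/p$. If $|\Sigma|,|\Sigma'|\le A\sqrt N$, then $\Psi\le Ce^{\beta NI(S/N)}$.*

*Proof.* Bonami's (1970) inequality states that, for a fair sign $\zeta$, real $a,b$ and $\rho\in[0,1]$,
$$\|a+\rho b\zeta\|_\ell\le\|a+b\zeta\|_{1+(\ell-1)\rho^2}.$$
Under $P^{\otimes2}$, the products $\sigma_{uj}\sigma'_{uj}$ of one individual are conditionally independent with mean $\rho_a\zeta$, where $\zeta=\theta_u\theta_u'$. Therefore
$$Ee^{t\sum_j\sigma_{uj}\sigma'_{uj}}=E(\cosh t+\rho_a\zeta\sinh t)^\ell\le\exp\{\ell\,\psi_t(1+(\ell-1)\rho_a^2)\}.$$
By concavity, $Ee^{tS}\le e^{N\psi_t(p_n)}$, where $p_n\to p$ is the average of $1+(\ell-1)\rho_a^2$ over individuals. With $v=S/N$, (A.6) bounds the probability of the table by $e^{-NI(v)/p_n}$.

For $|v|\le1/2$, this bound can be multiplied by $CN^{-3/2}$. To see this, tilt by $e^{tS}$ at the optimizing $t$, which is bounded. It suffices to show that every table has tilted probability $O(N^{-3/2})$.

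Individuals remain independent under the tilt, and one segment has $\rho_a<1$. In that segment, each individual's law is a mixture giving weight at least $c$ to the uniform law on its $4^\ell$ patterns. Outside an exponentially unlikely event, at least $cN$ sign pairs are thus drawn independently and uniformly. Their multinomial table has maximal point probability $O(N^{-3/2})$, as required.

Now put $a=\Sigma/N$ and $a'=\Sigma'/N$. By Stirling's formula, the $Q^{\otimes2}$-probability of the table is at least $cN^{-3/2}e^{-N\{I(v)+r\}}$, where
$$r=\frac{1+v}2I\Big(\frac{a+a'}{1+v}\Big)+\frac{1-v}2I\Big(\frac{a-a'}{1-v}\Big)$$
and a term with zero weight is omitted.

If $|v|\le1/2$, then $Nr\le4A^2$, which proves the claim. Otherwise $Nr\le A\sqrt N$, so
$$\Psi\le CN^{3/2}\exp\{A\sqrt N+(1-1/p_n)NI(v)\}.$$
The extra factors are absorbed because $I(v)\ge I(1/2)$ and $\beta>1-1/p$. $\square$

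#### Step 2. A sufficient condition for (1)

We may give the test a finite-valued statistic $Y$ that determines $G$ and is equivariant under relabelling of the $N$ nodes. Call a value of $Y$ *regular* if it partitions the nodes into *units* $U$ of the following two kinds, under $Q$ conditionally on $Y$.

- On a *free* unit, $\sigma$ is known up to multiplication by one fair sign.
- The other units are divided into *types* $\gamma$. Type $\gamma$ has $n_\gamma\ge1$ units of size $s_\gamma$, on each of which $\sigma$ is constant. These $n_\gamma$ signs are uniform subject to a known sum $\Delta_\gamma$.

All free units and types must be conditionally independent. We also require, for a deterministic $o(1)$,
$$\sum_U|U|^2\le(\chi+o(1))N,\qquad \sum_\gamma s_\gamma^2\big(1+\Delta_\gamma^2/n_\gamma\big)\le N^{1/4}.\tag{A.7}$$

**Lemma 5.** *Suppose $\Gamma<1$. If $Y$ is regular on a relabelling-invariant event $\mathcal E$, determined by $Y$, with $Q(\mathcal E)\to1$, then (1) holds.*

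*Proof.* By (A.5), we can choose $\beta'>\beta>1-1/p$ and $\chi'>\chi$ with $\beta'\chi'<1$. Draw $\sigma,\sigma'$ independently from their $Q$-law given $Y$. We first show that, uniformly on $\mathcal E$,
$$E\big[e^{\beta NI(S/N)}\mid Y\big]=O(1).\tag{A.8}$$
Choose $\delta>0$ such that $\beta I(v)\le\beta'v^2/2$ for $|v|\le\delta$.

*Small overlaps.* A free unit contributes $\pm|U|$ to $S$, with a fair sign. A type with $r$ positive units contributes $s_\gamma(n_\gamma-4r+4H)$, where $H$ is the hypergeometric number of units positive in both copies. This contribution has mean $s_\gamma\Delta_\gamma^2/n_\gamma$.

If $r=n_\gamma$, it is constant. Otherwise reveal the $r$ draws successively, as in Serfling (1974). The $i$th martingale increment of $H$ has range at most $(n_\gamma-r)/(n_\gamma-i)$. The squared ranges sum to at most
$$1+r(n_\gamma-r)/n_\gamma\le1+n_\gamma/4.$$
By Hoeffding's lemma, the centered contribution is sub-Gaussian with variance proxy $s_\gamma^2(n_\gamma+4)$.

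By (A.7), $S$ therefore has mean in $[0,N^{1/4}]$ and, for large $n$, variance proxy at most $\chi'N$. Since $\beta'\chi'<1$, we obtain $E[e^{\beta'S^2/(2N)}\mid Y]=O(1)$. This covers $|S|\le\delta N$.

*Large overlaps.* Each copy consists of independent fair unit signs conditioned on the sums $\Delta_\gamma$. By (A.7), the conditioning event has probability at least
$$\prod_\gamma(n_\gamma+1)^{-1}e^{-\Delta_\gamma^2/n_\gamma}=e^{-o(N)}.$$
Without that conditioning, concavity gives
$$\log Ee^{tS}=\sum_U|U|\,\psi_t(|U|)\le N\psi_t(\chi').$$
By (A.6), the conditional probability that $S=Nv$ is at most $e^{o(N)-NI(v)/\chi'}$. Since $\beta<1/\chi'$, the values $|v|>\delta$ contribute $o(1)$. This proves (A.8).

*The second moment.* Let
$$L=1_{\mathcal E}\,E_Q\big[\Lambda\,1\{|\Sigma|\le A\sqrt N\}\mid Y\big].$$
Express $E_QL^2$ through the two copies. The law of $(\sigma,\sigma',1_{\mathcal E})$ is invariant under relabelling, so $\Lambda(\sigma)\Lambda(\sigma')$ may be replaced by $\Psi$. Lemma 4 and (A.8) give $E_QL^2\le C_A$. By Cauchy–Schwarz,
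$$P(\text{reject})\le P(|\Sigma|>A\sqrt N)+P(\mathcal E^c,\,|\Sigma|\le A\sqrt N)+\sqrt{C_AQ(\text{reject})}.$$

The first term is at most $\ell/A^2$. In the second, invariance allows $\Lambda$ to be replaced by $P(\Sigma=s)/Q(\Sigma=s)$ at $s=\Sigma$. This ratio is bounded for $|s|\le A\sqrt N$: its numerator is $O(N^{-1/2})$ by the mixture argument in Lemma 4, and its denominator is at least $c_AN^{-1/2}$. The second term is thus $O(Q(\mathcal E^c))=o(1)$. Taking $A$ large proves (1). $\square$

#### Step 3. The MDP

Any density $g$ will do. At most one pair joins the two clusters, since two such pairs could be re-paired at lower cost. Let $Y$ record $G$, this mixed pair if it exists, and the sum $\Delta$ of the signs of the other pairs.

By exchangeability under $Q$, the mixed pair is a free unit and the other pairs form one type. We have $\sum|U|^2=2N$ and $2\Delta=\Sigma=O_p(\sqrt N)$. Thus (A.7) holds with probability tending to one, and Lemma 5 applies.

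#### Step 4. The NNG

Here rare component shapes cannot be treated as types, because revealing their sign sums could disclose too much. We choose $g$ so that they can be enclosed in small free units.

Start with $[0,1]$. At stage $i\ge1$, remove the middle fraction $(i+1)^{-2}$ of every remaining interval. The limiting set $\mathcal C$ has measure $1/2$. Let $g$ be the uniform density on $\mathcal C^d$.

Each stage-$j$ cube has $g$-mass $2^{-jd}$ and side at most $2^{-j}$, so $\mu$ satisfies the hypotheses of Lemma 3. Distinct stage-$j$ cubes are separated by at least $\delta_j=2^{-j}(j+1)^{-2}$. Choose $j$ so that
$$b=N2^{-jd}\asymp(\log N)^{2d+2}.$$
Then $N\delta_j^d\ge c(\log N)^2$.

A *block* is the set of nodes, of either sign, whose $X_{uj}$ lies in one stage-$j$ cube. Let $\mathcal E_0$ be the event that each block has at most $2b$ nodes and each node has another node at distance less than $\delta_j$. Binomial tail bounds and a union bound give $Q(\mathcal E_0)\to1$.

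On $\mathcal E_0$, every edge joins nodes of the same block and sign. Reversing all signs in a block only translates its two halves between the clusters. It therefore preserves $Q$, $\mathcal E_0$ and the directed NNG.

Call a block *exceptional* if it contains a component with more than $s_N=\sqrt{\log N}$ nodes. Take the exceptional blocks as free units. Take the components in the other blocks as the remaining units, with their directed isomorphism classes as types. There are at most $\sum_{s\le s_N}s^s=N^{o(1)}$ possible types.

Let $Y$ record the directed NNG and $1_{\mathcal E_0}$. On $\mathcal E_0$, let it also record the exceptional blocks as sets of indices, their sign patterns up to reversal, and the sums $\Delta_\gamma$.

Two operations preserve both $Q$ and such a value of $Y$: reversing an exceptional block, and exchanging the labels of two components of one type through an isomorphism. These operations act transitively on the compatible sign vectors. The conditional law of $\sigma$ is therefore uniform on those vectors, which is the product law required in Step 2.

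It remains to verify (A.7). First, on $\mathcal E_0$,
$$\sum_U|U|^2\le\sum_xs(x)+4b^2\,\#\{x:s(x)>s_N\}.$$
By Lemma 1 and the uniform integrability in Lemma 3, the first term is $\chi_dN+o_p(N)$. By Lemma 3 with exponent $8d+10$, the second has expectation $O(N/\log N)$.

Next, $\Delta_\gamma$ is a sum of contributions from the non-exceptional blocks. Reversing these blocks independently at random preserves $Q$ on $\mathcal E_0$ and leaves $n_\gamma$ unchanged. Each contribution has absolute value at most $2b$, and the absolute values sum to at most $n_\gamma$. Averaging over the reversals gives
$$E_Q\big[\Delta_\gamma^2/n_\gamma;\ \mathcal E_0,\ n_\gamma\ge1\big]\le2b.$$
The second sum in (A.7) consequently has expectation $N^{o(1)}$ on $\mathcal E_0$. By Markov's inequality, (A.7) holds with probability tending to one. Both (A.7) and $\mathcal E_0$ are determined by $Y$ and invariant under relabelling, so Lemma 5 completes the proof. $\square$
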